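# Recovering the Most Confusing Answer from Unknown Workers: Instance-Wise Limits in Top-Two Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the top-two model of Jeong and Chung, each of $m$ tasks has a ground truth and a most confusing answer among $K$ choices. Each of $n$ workers either picks one of these two or guesses at random. The guarantees of Jeong and Chung need $n=O(m/\log m)$, and their lower bounds reveal the worker reliabilities to the estimator. We determine what it costs not to know the reliabilities. We assume that their average is bounded away from zero and that $n$ and $K$ are at most polynomial in $m$.

For every vector of reliabilities and every task difficulty, we find the sampling probability at which all $m$ tasks of that difficulty can be recovered. Our lower bound holds for estimators that know the reliabilities up to their order. A polynomial-time algorithm that knows neither reliabilities nor difficulties matches it within a constant factor, which depends on $K$ only if some reliability is below $1/2$. We obtain similar bounds for the confusion probability, and for the top-$T$ model with $T/K$ bounded away from one.

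Two consequences follow. First, the worst-case loss against an oracle that knows the workers is a factor $\Theta\big(1+\sqrt{n/(Km\log m)}\big)$. Second, better workers can make the problem harder. For $K=3$ and $n=m^2$, we give an instance that is solvable from a vanishing fraction of the answers, but is unsolvable from all of them once its spammers are replaced by almost perfect workers.

## 1. Introduction

Crowdsourced answers to a multiple-choice question often concentrate on two choices, the ground truth and one confusing alternative. Jeong and Chung (2023) proposed a model for this situation. Worker $i$ attends to a task with probability $p_i$ and otherwise guesses uniformly. An attentive worker gives the ground truth of task $j$ with probability $q_j$, and the confusing answer with probability $1-q_j$. They gave a two-stage algorithm that recovers both answers and estimates $q_j$.

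The two answers depend on the crowd in different ways. If the average reliability is bounded away from zero, majority voting finds the ground truth from a number of answers of the optimal order. The confusing answer, however, may be rare, and it must be detected against the background of random guesses. If $x=1-q_j$ is small, about $1/x$ answers from perfect workers suffice. Workers who guess at rate $\beta\gg Kx$ must supply about $\beta/(Kx^2)$ answers. It therefore matters which of two very good workers is better, and this can only be learned from their rare mistakes.

The existing analysis does not measure this cost. Its upper bounds assume $n=O(m/\log m)$, and its lower bounds apply to an estimator that is told $\boldsymbol p$. We ask how far the sampling condition and the restriction on $n$ can be improved. Under the assumptions in the abstract, stated precisely in (2), our contributions are as follows.

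- *A lower bound for every crowd.* We define an explicit threshold $s^\star$ from the reliabilities, the task difficulty, $n$, $m$ and $K$. If the sampling probability is below a constant multiple of $s^\star$, every estimator fails to recover all tasks for some ordering of the workers (Theorem 2). The constant depends on $K$ only if some $p_i<1/2$.
- *A matching algorithm.* One algorithm, which knows neither reliabilities nor difficulties, succeeds above a constant multiple of $s^\star$ (Theorem 1). Both theorems cover the confusion probability and the top-$T$ model, whose analysis Jeong and Chung left open.
- *The limit on the number of workers.* The oracle's sampling rate is attainable for all crowds, up to a constant, if and only if $n=O(Km\log m)$. Beyond this point the worst-case loss is of order $\sqrt{n/(Km\log m)}$ (Corollaries 1 and 2).
- *A harmful improvement.* Making workers more reliable can turn a solvable instance into one that no estimator and no assignment rule can solve (Corollary 2).

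## 2. Related works

**Dawid–Skene model.** For the model of Dawid and Skene (1979), Karger, Oh and Shah (2014) proved order-optimal budgets. Their lower bound uses an oracle and a crowd of perfect workers and spammers. Zhang et al. (2016) and Gao, Lu and Zhou (2016) showed that oracle performance is attainable when there are enough tasks. Ok et al. (2016) proved that belief propagation is optimal for binary tasks with bounded workloads, a known prior and enough answers per task. Khetan and Oh (2016) and Shah, Balakrishnan and Wainwright (2021) allow binary tasks of varying difficulty. All these works concern the ground truth.

**Top-two model.** The closest work is Jeong and Chung (2023). We compare the guarantees in Section 5.

**Borrowed ideas.** Optimality up to a reordering of the input follows Afshani, Barbay and Chan (2017). Our tests are betting tests (Shafer, 2021; Waudby-Smith and Ramdas, 2024). The loss from estimating weights with few replicates is classical in regression (Carroll and Cline, 1988), and pooling the workers with no observed mistake is in the spirit of Good (1953). Our lower bound compares a permutation mixture with a product measure. Han and Niles-Weed (2024) study such comparisons in general, but a crude bound suffices here. Moitra, Perry and Wein (2016) showed that helpful changes by an adversary can hurt community detection. In our example the improved crowd stays inside the model.

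**Notation.** For $f\in\mathbb R^n$, write $\langle f\rangle=\frac1n\sum_i f_i$. Operations inside $\langle\cdot\rangle$ are entrywise. The standard basis of $\mathbb R^K$ is $e_1,\dots,e_K$. Logarithms are natural unless marked.

## 3. Model and Problem Setup

Task $j\in[m]$ has a probability vector $\theta_j$ on $[K]$ with at most $T$ positive entries. Its $T$ largest entries form the *profile* $\boldsymbol q_j=(q_{j1}\ge\dots\ge q_{jT})$, and they sit at the labels $g_{j1},\dots,g_{jT}$. We set $q_{j,T+1}=0$. The top-two model is the case $T=2$, where we write $(g_j,h_j)$ for the labels and $(q_j,1-q_j)$ for the profile.

Worker $i$ has reliability $p_i\in[0,1]$. Put $\beta_i=1-p_i$ and $\rho_i=\beta_i/K$. The answers are independent, with
$$
\mathbb P(A_{ij}=k)=s\,(p_i\theta_{jk}+\rho_i)\quad(k\in[K]),\qquad \mathbb P(A_{ij}=0)=1-s. \tag{1}
$$
Here $0$ means that the task was not assigned. On average, a task receives $ns$ answers and a worker has *workload* $ms$.

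Throughout, we fix $\eta\in(0,1/3]$ and assume
$$
\langle p\rangle\ge\eta,\qquad 2\le T\le(1-\eta)K,\qquad Kn\le m^{1/\eta},\qquad m\ge m_0(\eta). \tag{2}
$$
The first condition follows from the assumption $\|\boldsymbol p\|_2^2=\Omega(n)$ of Jeong and Chung. The second always holds for $T=2$ and $K\ge3$. Constants $C,C_1,\dots$ depend only on $\eta$.

**Information of a crowd.** For $x>0$ and $r\ge0$, define
$$
J_r(x)=\Big\langle\frac{1-e^{-r\beta}}{x+\rho}\Big\rangle+\frac{\langle e^{-r\beta}\rangle^2}{\langle (x+\rho)e^{-r\beta}\rangle},
\qquad
J_\infty(x)=\Big\langle\frac1{x+\rho}\Big\rangle. \tag{3}
$$
To read this formula, imagine that a worker's reliability is disclosed at the first random guess. After about $r$ answers, worker $i$ remains anonymous with probability $e^{-r\beta_i}$. The disclosed workers can be weighted individually, which gives the first term. The anonymous workers must share one weight, which gives the second.

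**Proposition 1.** *For $x,r>0$ and $t\ge0$:*

*(a) $J_r(x)$ is nondecreasing in $r$, and $\dfrac1{x+\langle\rho\rangle}=J_0(x)\le J_r(x)\le J_\infty(x)\le\dfrac1x$.*

*(b) $J_r(x)\ge\frac45J_\infty\big(x+\frac1{Kr}\big)\ge\frac25\min\{1,Krx\}\,J_\infty(x)$.*

*(c) $J_{r+t}(x)\le e^{2t}J_r(x)$.*

*(d) $J_r(x)\le6J_\infty\big(x+\frac1{Kr}\big)+2F_r^2/H_r$, where $F_r=\langle\mathbf 1\{r\beta\le1\}\rangle$ and $H_r=\langle(x+\rho)e^{-r\beta}\rangle$.*

The proof is in Appendix A.

**Thresholds.** For $0<\delta\le x\le1$, let $s^\star(x,\delta)$ and $s^\circ(x,\delta)$ be the unique positive solutions of
$$
n\,s^\star\,\delta^2J_{ms^\star}(x)=\log m,\qquad n\,s^\circ\,\delta^2J_\infty(x)=\log m. \tag{4}
$$
They may exceed one, and we set both to $\infty$ when $\delta=0$. For a profile $\boldsymbol q$, put
$$
s^\star(\boldsymbol q)=\max_{t\le T}s^\star(q_t,\,q_t-q_{t+1}),
$$
and define $s^\circ(\boldsymbol q)$ in the same way.

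**Remark 1.** For $T=2$ the threshold is $\max\{s^\star(q,2q-1),\,s^\star(1-q,1-q)\}$. Since $3/4\le J_r(q)\le2$ for $q\ge1/2$, the first entry is of order $\log m/(n(2q-1)^2)$ for every crowd. Up to constants, the crowd matters only through the second entry, which is the cost of finding $h_j$.

## 4. Proposed Algorithm

The algorithm maintains, for each task, a set $\hat S_j$ of labels that it has certified as plausible. An answer outside this set is a *slip*. Workers are weighted by their numbers of slips on other tasks.

A *contrast* is a vector $\phi\in[-1,1]^K$ whose entries sum to zero. We set $\phi_0=0$. Random guesses cancel in a contrast, so
$$
\mathbb E\,\phi_{A_{ij}}=s\,p_i\,(\phi\cdot\theta_j). \tag{5}
$$
Let $\Phi$ contain the contrasts $e_a-e_b$ for $a\ne b$. When $T=2$, it also contains
$$
\phi^{g,h,b,u}=(1-u)e_h-ue_g-(1-2u)e_b
$$
for distinct $g,h,b$ and $u\in\{0,\frac1{2n},\frac2{2n},\dots,\frac12\}$.

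Let $\mathcal W$ contain the weight functions
$$
w(z)=\frac{\alpha\tau}{\tau+z}\qquad\text{and}\qquad w(z)=\alpha\,\mathbf 1\{z=0\},
$$
where $\alpha\in[1/n,1/2]$ and $\tau\in[1,4Km]$ are integer powers of two. These two families correspond to the two terms in Proposition 1(d). The second uses only the workers who have never slipped.

**Algorithm 1.** *Input:* $\boldsymbol A$, $K$ and $T$.

1. Set $N=Kmn$, $R=\lceil\log_2(Km)\rceil+1$ and $\hat S_j=\emptyset$. Independently put each worker in group $G_t$ with probability $f_t=2^{t-R-1}$, for $t\in[R]$, and in no group with the remaining probability.
2. For $t=1,\dots,R$:
   - For $i\in G_t$ and $j\in[m]$, let $Z_{ij}=\#\{j'\ne j: A_{ij'}\notin\hat S_{j'}\cup\{0\}\}$.
   - *Certify* $(j,\phi)\in[m]\times\Phi$ if $\prod_{i\in G_t}\big(1+w(Z_{ij})\,\phi_{A_{ij}}\big)\ge N^7$ for some $w\in\mathcal W$.
   - Add $a$ to $\hat S_j$ whenever $(j,e_a-e_b)$ has been certified for some $b$.
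3. For each task, choose an order of the labels in which $a$ precedes $b$ whenever $(j,e_a-e_b)$ was certified. If there is none, choose any order. Output its first $T$ labels.
4. If $T=2$, output $\hat q_j=1-u$ for the largest $u$ such that $(j,\phi^{\hat g_j,\hat h_j,b,u})$ was certified for some $b$. If there is none, output $\hat q_j=1$.

The running time is polynomial in $K$, $m$ and $n$.

### 4.1 Stage 1: Separating confusion from guessing

A confusing answer that has not been found makes good workers appear to slip. This blurs the weights that are needed to find it. Rounds $1,\dots,R-1$ remove this circularity gradually. Each round halves the largest probability of a plausible label that may still be missing. The groups double in expected size, so these rounds together use fewer than half of the workers on average.

### 4.2 Stage 2: Final tests

Round $R$ uses half of the workers on average. By then the remaining confusion is too rare to change the order of the information in their slip counts.

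## 5. Performance Analysis

**Theorem 1 (Performance guarantee for Algorithm 1).** *Assume (2). With probability at least $1-1/m$, the following hold simultaneously for every task $j$ with $s\ge Cs^\star(\boldsymbol q_j)$.*

*(a) Algorithm 1 outputs $(g_{j1},\dots,g_{jT})$.*

*(b) If $T=2$, $0<\delta\le1-q_j$ and $s\ge Cs^\star(1-q_j,\delta)$, then $|\hat q_j-q_j|\le\delta$.*

The other tasks may have arbitrary profiles, including unrecoverable ones. The proof is in Appendix B.

Our main result shows that this threshold cannot be improved for any crowd. The estimator in it may know $s$, the multiset of reliabilities, and the parameters $\boldsymbol q$, $x$, $\delta$ in the statement.

**Theorem 2 (Lower bound).** *Assume (2). Let $c=10^{-4}B^{-4}$, where $B=4$ if all $p_i\ge1/2$, and $B=2K$ otherwise.*

*(a) Fix a profile with $q_1>\dots>q_T>0$, and let $s\le cs^\star(\boldsymbol q)$. For every estimator there are an ordering of the workers and $m$ tasks with profile $\boldsymbol q$ such that the estimator recovers all $m$ ordered lists with probability at most $1/4$.*

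*(b) Let $T=2$, $0<\delta\le x<1/2$ and $s\le cs^\star(x,\delta)$. For every estimator, even one that is told all $(g_j,h_j)$, there are an ordering of the workers and values $q_j\in\{1-x,\,1-x+\delta\}$ such that $\mathbb P(\max_j|\hat q_j-q_j|<\delta/2)\le1/4$.*

The proof is in Appendix C. We next compare with an *oracle*, meaning an estimator that is told the ordered vector $\boldsymbol p$ and the profiles.

**Proposition 2.** *Assume (2). Some oracle satisfies Theorem 1(a) with $s^\circ$ in place of $s^\star$. Every oracle is subject to Theorem 2(a) with $s^\circ$ in place of $s^\star$ and the ordering fixed.*

**Corollary 1.** *Let $\Gamma=n/(Km\log m)$. For every crowd and every profile,*
$$
s^\circ(\boldsymbol q)\le s^\star(\boldsymbol q)\le\tfrac52\max\{1,\sqrt\Gamma\}\;s^\circ(\boldsymbol q).
$$

Thus Algorithm 1 attains the oracle threshold up to a constant whenever $n=O(Km\log m)$. Corollary 2 below shows that the factor $\sqrt\Gamma$ is necessary. The proofs are in Appendix D.

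We can now compare with Jeong and Chung (2023). The proof of their Theorem 1 takes its accuracy parameter below $\frac12\min\{2q-1,1-q\}$. Their condition for recovering all tasks is therefore of order
$$
ns\gtrsim\frac{\log m}{\min\{2q-1,\,1-q\}^2},\qquad n=O(m/\log m),
$$
and their second stage starts from this guarantee. By Proposition 1(a), Theorem 1 never requires more than
$$
ns\gtrsim\Big(\frac1{(2q-1)^2}+\frac1{1-q}+\frac{\langle\beta\rangle}{K(1-q)^2}\Big)\log m .
$$
This is the value at $J_0$, which corresponds to equal weights, as in majority voting. Learning the workers can remove some or all of the last term, and Theorems 1 and 2 determine how much.

## 6. Examples

Let $n$ be even and $T=2$, and let every task have $q_j=1-x$ with $x\le1/4$. In the crowd $\mathcal C(\nu)$, half of the workers are perfect and the other half have reliability $1-\nu$. Appendix D shows that
$$
\frac1{2D}\le J_r(x)\le\frac5{2D},\qquad D=x+\frac{\nu e^{-r\nu}}K. \tag{6}
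$$
At the threshold, the number of answers per task therefore satisfies
$$
ns^\star\asymp\Big(\frac1x+\frac{\nu e^{-r\nu}}{Kx^2}\Big)\log m,\qquad r=ms^\star .
$$
The oracle needs only the first term. For a given workload, the second term is largest at $\nu=1/r$. Workers who are much worse than this are detected, and workers who are much better add little noise. The harmful workers are those who guess about once in their whole workload.

**Corollary 2.** *Assume (2) and $\Gamma\ge1$. Let $c_0=10^{-4}4^{-4}$ and $s_0\in[1/m,1]$, and set*
$$
\nu=\frac{c_0}{ms_0},\qquad x=\frac{\nu}{3K\sqrt\Gamma}.
$$

*(a) For the crowd $\mathcal C(\nu)$ and $s\le s_0$, every estimator recovers all top-two pairs with probability at most $1/4$, for some ordering of the workers and some choice of the pairs.*

*(b) For the same crowd, an oracle recovers all pairs with probability at least $1-1/m$ if $s\ge Cs_0/\sqrt\Gamma$.*

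*(c) For the less reliable crowd $\mathcal C(1)$, Algorithm 1 recovers all pairs with probability at least $1-1/m$ if $s\ge C\big(s_0/\sqrt\Gamma+(\log m)/m\big)$.*

For instance, take $K=3$, $n=m^2$ and $s_0=1$. When half of the workers are spammers, a fraction $O(\sqrt{(\log m)/m})$ of the answers suffices. Now raise the reliability of every spammer from $0$ to $1-c_0/m$. Recovery becomes impossible even from the complete matrix. Any assignment rule that asks each worker about each task at most once sees only part of that matrix, so adaptivity does not help.

## 7. Discussion

We determined, crowd by crowd, the order of the sampling probability needed to recover all top-two answers without knowing the workers. The condition $n=O(m/\log m)$ can be relaxed to $n=O(Km\log m)$ at a constant cost relative to the oracle, and no further. The crowd of perfect workers and spammers, which is the usual source of lower bounds, can be much easier than a crowd in which everyone is almost perfect.

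We have not optimized the constants. For crowds with reliabilities below $1/2$, our bounds leave a factor polynomial in $K$. We also do not treat a vanishing average reliability or a loss that tolerates errors on some tasks.

## A. Proof of Proposition 1

Fix $x$. For $\omega\in[0,1]^n$, define
$$
J[\omega]=\Big\langle\frac{1-\omega}{x+\rho}\Big\rangle+\frac{\langle\omega\rangle^2}{\langle(x+\rho)\omega\rangle},
$$
with $0/0=0$, so that $J_r(x)=J[e^{-r\beta}]$. Minimizing a quadratic gives
$$
J[\omega]=J_\infty(x)-\min_{w\in\mathbb R}\Big\langle\frac{\omega\,\big(1-w(x+\rho)\big)^2}{x+\rho}\Big\rangle. \tag{7}
$$
In particular, for a scalar $\zeta\in[0,1]$,
$$
J[\zeta\omega]=\zeta J[\omega]+(1-\zeta)J_\infty(x). \tag{8}
$$

**(a)** By (7), $J[\omega]$ is nonincreasing in each $\omega_i$ and is at most $J_\infty(x)$. The remaining claims are immediate.

**(b)** Take $w=1/(x+1/(Kr))$ in (7), and put $z_i=w(x+\rho_i)$. Then
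$$
J_r(x)\ge\Big\langle\frac{1-e^{-r\beta}(1-z)^2}{x+\rho}\Big\rangle .
$$
If $r\beta_i\le1$, then $z_i\le1$, and the $i$-th term is at least $z_i/(x+\rho_i)=w$. If $r\beta_i>1$, then $1<z_i\le r\beta_i$. Since $e^{-u}(u-1)^2\le4e^{-3}<1/5$ for $u\ge1$, the term is then at least $\frac45(x+\rho_i)^{-1}$. This proves the first inequality. The second follows from
$$
\frac{x+\rho_i}{x+\rho_i+1/(Kr)}\ge\frac{Krx}{1+Krx}\ge\tfrac12\min\{1,Krx\}.
$$

**(c)** Let $S$ be the second term of $J_r(x)$. When $r$ increases by $t$, this term grows by a factor at most $e^t$, because $\beta_i\le1$. The first term increases by at most
$$
t\,\Big\langle\frac{\beta e^{-r\beta}}{x+\beta/K}\Big\rangle\le\frac{t\,\langle e^{-r\beta}\rangle}{x+1/K}\le tS .
$$
Finally, $e^t+t\le e^{2t}$.

**(d)** We have
$$
\frac{1-e^{-r\beta_i}}{x+\rho_i}\le\min\Big\{Kr,\frac1{x+\rho_i}\Big\}\le\frac2{x+\rho_i+1/(Kr)},
$$
so the first term of $J_r(x)$ is at most $2J_\infty(x+\frac1{Kr})$. Let $G=\langle e^{-r\beta}\mathbf 1\{r\beta>1\}\rangle$. By Cauchy–Schwarz,
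$$
G^2\le H_r\Big\langle\frac{\mathbf 1\{r\beta>1\}}{x+\rho}\Big\rangle\le2H_r\,J_\infty\Big(x+\frac1{Kr}\Big).
$$
The second term of $J_r(x)$ is at most $(F_r+G)^2/H_r\le2(F_r^2+G^2)/H_r$, and the claim follows. ∎

## B. Performance Analysis of Algorithm 1

Write $r=ms$. In round $t$, condition on the groups and on the rows of $G_1,\dots,G_{t-1}$. The sets $\hat S_j$ are then fixed. For each $j$, the pairs $(Z_{ij},A_{ij})$ with $i\in G_t$ are independent, and $Z_{ij}$ is independent of $A_{ij}$.

**Lemma 1.** *With probability at least $1-N^{-2}$, every certified pair satisfies $\phi\cdot\theta_j>0$.*

*Proof.* If $\phi\cdot\theta_j\le0$, then by (5) each product in step 2 is nonnegative with conditional mean at most one. It reaches $N^7$ with probability at most $N^{-7}$. Since $m|\Phi|\le N^3$, $R\le N$ and $|\mathcal W|\le N$, there are at most $N^5$ tests. ∎

Call the sets $\hat S_j$ *$y$-accurate* if
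$$
\{k:\theta_{jk}>y\}\subseteq\hat S_j\subseteq\operatorname{supp}\theta_j\qquad\text{for all }j.
$$
For $0<\delta\le x\le1$, call $(j,\phi)$ an *$(x,\delta)$-pair* if
$$
\phi\cdot\theta_j\ge\delta\qquad\text{and}\qquad\sum_k\phi_k^2\,(p_i\theta_{jk}+\rho_i)\le2(x+\rho_i)\quad\text{for all }i.
$$
If $\theta_{ja}>\theta_{jb}$, then $(j,e_a-e_b)$ is a $(\theta_{ja},\theta_{ja}-\theta_{jb})$-pair.

**Lemma 2.** *Let $(j,\phi)$ be an $(x,\delta)$-pair, and let $\mathcal E$ be the event that the sets are $y$-accurate before round $t$. Suppose that one of the following holds:*

*(i) $f_tns\delta^2J_\infty(v)\ge C_1\log m$ for some $v$ with $\max\{x,y,\frac1{Kr}\}\le v\le\max\{2,\frac1{Kr}\}$;*

*(ii) $y\le\max\{x,\frac1{Kr}\}$ and $f_tns\delta^2J_{\eta r/2}(x)\ge8C_1\log m$.*

*Then the probability that $\mathcal E$ holds and $(j,\phi)$ is not certified in round $t$ is at most $N^{-7}$.*

### B.1 Proof of Theorem 1

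Let $C_2=\max\{16C_1,2/\eta\}$. Call $(j,\phi)\in[m]\times\Phi$ *required* if it is an $(x,\delta)$-pair for some $(x,\delta)$ with $s\ge C_2s^\star(x,\delta)$. Fix one such $(x,\delta)$ for each required pair. Since $\eta r/2\ge ms^\star(x,\delta)$, Proposition 1(a) gives
$$
ns\delta^2J_{\eta r/2}(x)\ge C_2\log m. \tag{9}
$$
We show that all required pairs are certified. We may assume that there is one. Let $x_0$ be the smallest of the chosen values $x$, and put $z=\max\{x_0,1/(Kr)\}$. By (9), $nsx_0^2J_\infty(x_0)\ge C_2\log m$. The function $vJ_\infty(v)$ is nondecreasing, so
$$
nsv^2J_\infty(v)\ge\frac vz\,C_2\log m\qquad\text{for }v\ge z. \tag{10}
$$

**Stage 1.** Put $y_t=2^{R-1-t}z$ for $0\le t\le R-1$. Since $z\ge1/(Km)$, we have $y_0\ge1$, so the empty sets are $y_0$-accurate.

Let $1\le t\le R-1$, and consider a label with $y_t<\theta_{ja}\le y_{t-1}$. Choose $b$ with $\theta_{jb}=0$, and let $v=y_{t-1}$. Then $v<2$, $\theta_{ja}\ge v/2$ and $f_tv/z=1/2$. Hence (10) gives
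$$
f_tns\,\theta_{ja}^2J_\infty(v)\ge\tfrac18C_2\log m .
$$
Lemma 2(i) applies to $(j,e_a-e_b)$ with $y=y_{t-1}$. By induction, the sets are $y_t$-accurate after round $t$, unless Lemma 1 fails or one of at most $RmK$ events of probability at most $N^{-7}$ occurs.

**Stage 2.** Before round $R$ the sets are $z$-accurate, and $f_R=1/2$. By (9), Lemma 2(ii) applies to every required pair. Thus, with probability at least $1-2N^{-2}\ge1-1/m$, all required pairs are certified and the conclusion of Lemma 1 holds. Work on this event, and take $C=4C_2$.

**Part (a).** The required contrasts for task $j$ include $e_{g_{jt}}-e_{g_{j,t+1}}$ for $t<T$, and $e_{g_{jT}}-e_b$ for every $b\notin\operatorname{supp}\theta_j$. All certified comparisons are correct. So an order as in step 3 exists, and every such order begins with $g_{j1},\dots,g_{jT}$.

**Part (b).** Let $x=1-q_j$ and $\phi=\phi^{g_j,h_j,b,u}$. Then $\phi\cdot\theta_j=x-u$, so only values $u<x$ are certified.

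From (4), $J_r(x)\le1/x$ and $s^\star(x,\delta)\le1$, we get $n\delta\ge\log m\ge1$. The grid therefore contains some $u\in[x-\delta,\,x-\delta/2]$. For this $u$,
$$
\sum_k\phi_k^2(p_i\theta_{jk}+\rho_i)\le x+u^2+2\rho_i\le2(x+\rho_i),
$$
so $(j,\phi)$ is an $(x,\delta/2)$-pair. It is required, because $s^\star(x,\delta/2)\le4s^\star(x,\delta)$ by Proposition 1(a). Hence $x-\delta\le1-\hat q_j<x$. ∎

### B.2 Proof of Lemma 2

**A bound for general weights.** Let $\bar w$ be one of the weight functions with the factor $\alpha$ removed. Suppose that on $\mathcal E$, for all $i\in G_t$, the conditional moments satisfy
$$
\mathbb E\,\bar w(Z_{ij})\ge u_i,\qquad\mathbb E\,\bar w(Z_{ij})^2\le u_i',
$$
where $u_i\in[0,1]$ and $u_i'\ge0$ are deterministic. Suppose also that $P$ and $Q$ satisfy
$$
0<P\le\langle pu\rangle,\qquad Q\ge\langle(x+\rho)u'\rangle,\qquad\delta P\le4Q .
$$
Let $\alpha$ be the power of two in $\big(\frac{\delta P}{16Q},\frac{\delta P}{8Q}\big]$, so that $\alpha\le1/2$. Put $w=\alpha\bar w$ and $\gamma_i=\alpha\delta p_iu_i-4\alpha^2(x+\rho_i)u_i'$. Then
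$$
\langle\gamma\rangle\ge\frac{\alpha\delta P}2\ge\frac{\delta^2P^2}{32Q}.
$$
For $|\xi|\le1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. With (5), this gives, conditionally and on $\mathcal E$,
$$
\mathbb E\big(1+w(Z_{ij})\phi_{A_{ij}}\big)^{-1}\le1-s\gamma_i. \tag{11}
$$
The right side is positive and deterministic. Apply Markov's inequality to the reciprocal of the product in step 2, and then average over the groups. The probability that $\mathcal E$ holds and the product is below $N^7$ is at most
$$
N^7\,\mathbb E\prod_{i\in G_t}(1-s\gamma_i)=N^7\prod_{i=1}^n(1-f_ts\gamma_i)\le N^7e^{-f_tns\langle\gamma\rangle}.
$$
This is at most $N^{-7}$ provided that
$$
f_tns\delta^2P^2/Q\ge448\log N. \tag{12}
$$
Condition (12) also forces $\alpha\ge1/n$, so $w\in\mathcal W$. By (2), $\log N\le(1+1/\eta)\log m$. It remains to find suitable $P$ and $Q$.

**Slip probabilities.** On $\mathcal E$, at least $\eta K$ labels lie outside each $\hat S_{j'}$, and the missing plausible labels have total mass at most $Ky$. So worker $i$ slips on any given task with probability between $s\eta\beta_i$ and $s(\beta_i+Ky)$. Thus $Z_{ij}$ is a sum of independent Bernoulli variables, and its mean $\lambda$ satisfies
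$$
\tfrac12\eta Kr\rho_i\le\lambda\le Kr(\rho_i+y). \tag{13}
$$

**Case (i).** Let $\bar w(z)=\tau/(\tau+z)$, where $\tau\in[Krv,2Krv)$ is a power of two. Then $1\le\tau\le4Km$. Jensen's inequality and (13) give
$$
\mathbb E\,\bar w\ge\frac\tau{\tau+\lambda}\ge\frac v{2(v+\rho_i)} .
$$
Next, use (E2), $\tau\ge1$ and $\lambda/\tau\ge\eta\rho_i/(4v)$. For some $C_3\ge1$,
$$
\mathbb E\,\bar w^2\le\frac4{(1+\lambda/\tau)^2}+e^{-\lambda/8}\le C_3\Big(\frac v{v+\rho_i}\Big)^2 .
$$
By (E1) and $x\le v$, we may take $P=\frac\eta2vJ_\infty(v)$ and $Q=C_3v^2J_\infty(v)$. Then $\delta P\le Q$ and $P^2/Q=\eta^2J_\infty(v)/(4C_3)$. So (12) holds when $C_1$ is large enough.

**Case (ii).** Put $r_1=\eta r/2$ and $v=\max\{x,1/(Kr)\}$. If $J_\infty(v)\ge J_{r_1}(x)/8$, then case (i) applies. Otherwise Proposition 1(a) shows that $v\ne x$, and so $y\le v=1/(Kr)$. Moreover, $v\le x+1/(Kr_1)$, so Proposition 1(d) gives
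$$
F_{r_1}^2/H_{r_1}\ge J_{r_1}(x)/8 .
$$
Take $\bar w(z)=\mathbf 1\{z=0\}$. By (13), $\mathbb P(Z_{ij}=0)\le e^{-r_1\beta_i}$, so we may take $Q=H_{r_1}$.

If $r_1\beta_i\le1$, each slip probability of worker $i$ is at most $(2/\eta+1)/m\le1/2$. Hence $\mathbb P(Z_{ij}=0)\ge c_1:=e^{-2(2/\eta+1)}$. By (E1), we may take $P=c_1\eta F_{r_1}$. Since $H_{r_1}\ge xF_{r_1}/e$, we have $\delta P\le4Q$. Finally, $P^2/Q\ge c_1^2\eta^2J_{r_1}(x)/8$, and (12) holds when $C_1$ is large enough. ∎

## C. Proof of Theorem 2

Both parts follow from one lemma, in which the number of plausible labels is unrestricted.

**Lemma 3.** *Let $\theta^+$ be a probability vector on $[K]$ with $\theta^+_a=x>\theta^+_b=y$ and $\delta=x-y\le1/2$. Let $\theta^-$ be obtained by exchanging these two entries. Draw $\sigma\in\{+,-\}^m$ uniformly, set $\theta_j=\theta^{\sigma_j}$, and present the rows of $\boldsymbol A$ in a uniformly random order. Suppose that $B\ge K$, or that $B=4$ and all $p_i\ge1/2$. If $n\le m^{1/\eta}$, $m\ge m_0(\eta)$ and*
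$$
ns\delta^2J_{B^4ms}(x)\le10^{-3}\log m, \tag{14}
$$
*then every estimator recovers $\sigma$ with probability at most $1/4$. The same holds without reordering the rows if $J_\infty$ replaces $J_{B^4ms}$ in (14).*

### C.1 Proof of parts (a) and (b)

**Part (a).** We first find an index $t$ with $q_t-q_{t+1}\le1/2$ and $s^\star(q_t,q_t-q_{t+1})\ge s^\star(\boldsymbol q)/3$. Take an index attaining $s^\star(\boldsymbol q)$. If its gap exceeds $1/2$, then $J_0\ge3/4$ gives $s^\star(\boldsymbol q)\le\frac{16}3\frac{\log m}n$. In that case use $t=T$ instead, since
$$
s^\star(q_T,q_T)\ge\frac{\log m}{nq_T}\ge\frac{2\log m}n .
$$
Let $\theta^+$ have profile $\boldsymbol q$, and let $a,b$ carry $q_t,q_{t+1}$. For $t=T$, the label $b$ is an implausible one. Then $s\le10^{-3}B^{-4}s^\star(x,\delta)$, so (14) follows from (4) and Proposition 1(a). The ordered lists determine $\sigma$. Lemma 3 bounds the success probability on average over $\sigma$ and the ordering, and hence for one choice of each.

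**Part (b).** Put $y=x-\delta$. Consider the model with $2K$ labels and
$$
\theta^+=(1-x-y,\;y,\;x,\;0,\dots,0),\qquad b=2,\quad a=3 .
$$
Merge labels $2k-1$ and $2k$ for each $k\in[K]$. This produces the top-two model with $K$ labels, the same reliabilities, and $(g_j,h_j)=(1,2)$. In it, $q_j=1-x$ if $\sigma_j=+$, and $q_j=1-y$ if $\sigma_j=-$. An estimate with error below $\delta/2$ therefore determines $\sigma$.

Passing from $K$ to $2K$ labels halves $\rho$ and leaves $\beta$ unchanged, so it at most doubles $J_r$. Thus (14) holds in the larger model, and Lemma 3 applies. ∎

### C.2 Proof of Lemma 3

The tasks are dependent because they share unknown workers. We give the estimator enough side information to make them independent, while keeping many workers anonymous. Write $r=ms$, and index the rows by their true workers.

**Step 1: Patterns and error bits.** The *pattern* of a row is obtained by replacing every answer in $\{a,b\}$ by a star. The *error bit* of a star is $1$ if the answer is the label that has probability $y$ in that task.

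In row $i$, an entry is a star with probability $s\kappa_i$, where $\kappa_i=p_i(x+y)+2\rho_i$. It equals $k\notin\{a,b\}$ with probability $s\mu_{ik}$, where $\mu_{ik}=p_i\theta_k^++\rho_i$. Given the patterns, the error bits are independent, and those in row $i$ have mean $(1-\epsilon_i)/2$, where $\epsilon_i=p_i\delta/\kappa_i$. Patterns and error bits are jointly independent of $\sigma$. Since $\kappa_i\ge p_i(x+\rho_i)$,
$$
\kappa_i\epsilon_i^2\le\frac{\delta^2}{x+\rho_i}. \tag{15}
$$

**Step 2: Masking.** By convexity of $\beta\mapsto B^{-\beta}$, either condition on $B$ gives
$$
\mu_{ik}\ge\theta_k^+\Big(1-\beta_i+\frac{\beta_i}K\Big)\ge\theta^+_kB^{-\beta_i}.
$$
For $d\ge1$, let $\bar d$ be the least power of two that is at least $d$, and let $\bar0=0$. Put $\omega_i(d)=B^{-\bar d\beta_i}$.

Suppose that row $i$ has exactly one star and $d$ other answers $k_1,\dots,k_d$. Using fresh randomness, declare it *masked, of class $\bar d$*, with probability
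$$
\omega_i(d)\prod_{l=1}^d\frac{\theta^+_{k_l}}{\mu_{ik_l}}\le1 .
$$
No other row is masked. There are at most $L=\log_2m+3$ classes. The probability that row $i$ has this pattern and is masked equals
$$
\kappa_i\,\omega_i(d)\cdot s^{d+1}(1-s)^{m-1-d}\prod_{l=1}^d\theta^+_{k_l}. \tag{16}
$$
Within a class, the factor $\kappa_i\omega_i(d)$ does not depend on the pattern, and the remaining factor does not depend on $i$. So, given the class memberships, the patterns within each class are i.i.d. and independent of the error bits.

Consequently, we may shuffle the error bits uniformly within each class without changing the joint law of $\sigma$ and the unordered collection of rows. We do so. We then give the estimator the rows in their true order, together with the information $\mathcal G$ that consists of all patterns, masks and classes. This can only help the estimator.

**Step 3: Reduction to independent tests.** Let $\tilde\epsilon_i=\epsilon_i$ for an unmasked row. For a masked row, let $\tilde\epsilon_i$ be the average of $\epsilon$ over its class. Define $\mathbb Q$ by keeping the law of $(\sigma,\mathcal G)$ and making all error bits independent, with mean $(1-\tilde\epsilon_i)/2$ in row $i$.

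Apply (E3) to each class. For every event,
$$
\mathbb P(\,\cdot\mid\mathcal G)\le(n+1)^L\,\mathbb Q(\,\cdot\mid\mathcal G).
$$
Under $\mathbb Q$ and given $\mathcal G$, the tasks are independent binary tests with uniform priors. By (E4), task $j$ has Bayes error at least $W_j/4$, where
$$
W_j=\prod_{i:\text{ row $i$ has a star at }j}(1-\tilde\epsilon_i^2).
$$
Therefore
$$
\mathbb P(\hat\sigma=\sigma\mid\mathcal G)\le(n+1)^L\exp\Big(-\frac14\sum_jW_j\Big). \tag{17}
$$

**Step 4: The total information.** Let $M_i$ be the number of stars in row $i$, and let $V=\sum_iM_i\tilde\epsilon_i^2$. We claim that
$$
\mathbb EV\le L+7\,mns\delta^2J_{B^4r}(x). \tag{18}
$$
Let $d\sim\operatorname{Bin}(m-1,s)$ and $\zeta_d=(1-x-y)^d$. Summing (16) shows that row $i$ has a star at a given task and is masked with probability $s\kappa_i\,\mathbb E_d[\zeta_d\omega_i(d)]$. By (15), the unmasked rows contribute to $\mathbb EV$ at most
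$$
mns\delta^2\;\mathbb E_d\Big\langle\frac{1-\zeta_d\,\omega(d)}{x+\rho}\Big\rangle. \tag{19}
$$

Now fix a class $\ell$, and let $\omega$ be the common value of $\omega(d)$ on it. The rows join this class independently, with probabilities
$$
\pi_i=ms\,\kappa_i\omega_iP_\ell,\qquad P_\ell=\mathbb E_d\big[\zeta_d\mathbf 1\{\bar d=\ell\}\big].
$$
If $I$ is its set of rows, the class contributes $(\sum_{i\in I}\epsilon_i)^2/|I|$ to $V$, or zero if $I$ is empty. The diagonal terms of this square contribute at most $1$. For $i\ne i'$,
$$
\mathbb E\frac1{2+|I\setminus\{i,i'\}|}\le\frac32\,\mathbb E\frac1{1+|I|}=\frac32\int_0^1\mathbb E\,u^{|I|}\,du\le\frac3{2\sum_k\pi_k},
$$
where we used $\mathbb E\,u^{|I|}\le\exp(-(1-u)\sum_k\pi_k)$. The expected contribution of the class is thus at most
$$
1+\frac32\,\frac{(\sum_i\pi_i\epsilon_i)^2}{\sum_i\pi_i}
=1+\frac32\,mns\delta^2P_\ell\frac{\langle p\omega\rangle^2}{\langle\kappa\omega\rangle}
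\le1+\frac32\,mns\delta^2P_\ell\frac{\langle\omega\rangle^2}{\langle(x+\rho)\omega\rangle}.
$$
The last step uses $\langle\kappa\omega\rangle\ge x\langle p\omega\rangle+\langle\rho\omega\rangle$, together with the fact that $u^2/(xu+\langle\rho\omega\rangle)$ increases in $u$. Summing over the classes and adding (19) gives
$$
\mathbb EV\le L+\tfrac32\,mns\delta^2\;\mathbb E_d\,J[\zeta_d\,\omega(d)].
$$

By (8), $\bar d\le2d$ and Proposition 1(a),
$$
J[\zeta_d\,\omega(d)]\le J_{2d\log B}(x)+\min\{1,2dx\}\,J_\infty(x).
$$
The second term has expectation at most $\min\{1,2rx\}J_\infty(x)\le\frac52J_r(x)$, by Proposition 1(b). For the first term, Proposition 1(c) and $\mathbb EB^{4d}\le e^{B^4r}$ give
$$
\mathbb E_dJ_{2d\log B}(x)\le J_{B^4r}(x)\big(1+e^{-2B^4r}\,\mathbb EB^{4d}\big)\le2J_{B^4r}(x).
$$
Since $\frac32(2+\frac52)<7$, this proves (18).

**Step 5: Many tasks remain ambiguous.** By (14), (18) and Markov's inequality,
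$$
\mathbb P\big(V>\tfrac18m\log m\big)\le0.056+o(1).
$$
Put $u_i=\tilde\epsilon_i^2M_i/m$. A masked row has $u_i\le1/m$. For any row, $\epsilon_i^2M_i/m$ is an average of $m$ independent variables in $[0,1]$, and its mean is at most $\delta^2/x\le1/2$ by (15). So (E2) shows that all $u_i\le3/4$, except with probability $ne^{-m/8}=o(1)$.

Condition on all $M_i$, masks and classes, and suppose that $V\le\frac18m\log m$ and all $u_i\le3/4$. By symmetry of the tasks, the sets of star positions are independent, and that of row $i$ is a uniform $M_i$-subset of $[m]$. Hence
$$
\mathbb EW_j=\prod_i(1-u_i)\ge e^{-2V/m}\ge m^{-1/4}.
$$
The events that two distinct tasks belong to a uniform subset of fixed size are nonpositively correlated. So $\mathbb E[W_jW_{j'}]\le\mathbb EW_j\,\mathbb EW_{j'}$ for $j\ne j'$. As $0\le W_j\le1$, the variance of $\sum_jW_j$ is at most its mean. By Chebyshev's inequality, $\sum_jW_j\ge m^{3/4}/2$ except with probability $4m^{-3/4}$.

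Combining these bounds with (17),
$$
\mathbb P(\hat\sigma=\sigma)\le0.056+o(1)+(n+1)^Le^{-m^{3/4}/8}\le\tfrac14
$$
for $m\ge m_0(\eta)$, because $L\log(n+1)=O(\eta^{-1}\log^2m)$.

If the rows are not reordered, mask nothing. Then (15) gives $\mathbb EV\le mns\delta^2J_\infty(x)$, and the rest of the proof is unchanged. ∎

## D. Proofs of Proposition 2 and the Corollaries

**Proof of Proposition 2.** For the upper bound, use all workers in a single round. For each task and each $(x,\delta)=(q_{jt},q_{jt}-q_{j,t+1})$ with $\delta>0$, test all contrasts $e_a-e_b$ at level $N^7$ with the weights
$$
w_i=\frac{\delta p_i}{8(x+\rho_i)}\le\frac18 .
$$
The proof of Lemma 1 applies. For an $(x,\delta)$-pair, (11) holds with $\gamma_i=\delta^2p_i^2/(16(x+\rho_i))$. By (E1), $\langle\gamma\rangle\ge\eta^2\delta^2J_\infty(x)/16$. So the pair is certified with probability at least $1-N^{-7}$ when $s\ge Cs^\circ(x,\delta)$. Conclude as in Theorem 1(a).

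For the lower bound, repeat the proof of Theorem 2(a) with $s^\circ$ and the last assertion of Lemma 3. ∎

**Proof of Corollary 1.** The first inequality follows from $J_r\le J_\infty$. For the second, fix $(x,\delta)$, let $\lambda=\frac52\max\{1,\sqrt\Gamma\}$, and put $s=\lambda s^\circ(x,\delta)$. Since $\delta^2J_\infty(x)\le x$, we have $ns^\circ x\ge\log m$, and hence $Kmsx\ge\lambda/\Gamma$. Proposition 1(b) gives
$$
ns\delta^2J_{ms}(x)\ge\tfrac25\,\lambda\min\{1,\lambda/\Gamma\}\log m\ge\log m .
$$
So $s^\star(x,\delta)\le s$. ∎

**Proof of (6).** Put $\xi=e^{-r\nu}$. The first term of $J_r(x)$ is at most $1/(2(x+\nu/K))\le1/(2D)$. The second term equals
$$
\frac{(1+\xi)^2}{2\big(x(1+\xi)+\nu\xi/K\big)},
$$
which lies between $1/(2D)$ and $2/D$. ∎

**Proof of Corollary 2.** We have $\nu\le1/2$ and $x\le1/4$, and the definitions give
$$
\frac{\log m}{nx}=\frac{3s_0}{c_0\sqrt\Gamma}. \tag{20}
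$$
For both crowds, $s^\circ(1-x,1-2x)\le s^\star(1-x,1-2x)\le\frac{16}3\frac{\log m}n\le\frac{2\log m}{nx}$. It remains to examine the pair $(x,x)$.

(a) Let $s_1=s_0/c_0$, so that $ms_1=1/\nu$. By (6), $J_{ms_1}(x)\le5eK/(2\nu)\le7K/\nu$. Hence
$$
ns_1x^2J_{ms_1}(x)\le\frac n{m\nu}\cdot\frac{\nu^2}{9K^2\Gamma}\cdot\frac{7K}\nu=\frac79\log m .
$$
Thus $s_0<c_0s^\star(x,x)$, and Theorem 2(a) applies with $B=4$.

(b) The perfect workers give $J_\infty(x)\ge1/(2x)$. So $s^\circ(x,x)\le2\log m/(nx)$, and the claim follows from (20) and Proposition 2.

(c) For $\mathcal C(1)$ and $r\ge\log(1/x)$, (6) gives $J_r(x)\ge1/(4x)$. Hence
$$
s^\star(x,x)\le\max\Big\{\frac{4\log m}{nx},\frac{\log(1/x)}m\Big\}.
$$
By (2), $\log(1/x)\le C\log m$. Apply (20) and Theorem 1. ∎

## E. Useful Inequalities

**(E1) Chebyshev's sum inequality.** If $f_i$ and $f_i'$ are both nondecreasing functions of $p_i$, then $\langle ff'\rangle\ge\langle f\rangle\langle f'\rangle$.

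**(E2) Tail bounds** (Hoeffding, 1963). Let $X$ be a sum of $M$ independent variables in $[0,1]$, with $\mathbb EX=\lambda$. Then $\mathbb P(X\le\lambda/2)\le e^{-\lambda/8}$ and $\mathbb P(X\ge\lambda+Mt)\le e^{-2Mt^2}$ for $t\ge0$. Moreover, $\mathbb P(X=k)\le\exp(-M\,\mathrm{kl}(k/M\,\|\,\lambda/M))$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

**(E3) Shuffled Bernoulli variables.** Shuffle uniformly $M$ independent Bernoulli variables whose means have average $\bar\pi$. Then any given string with $k$ ones has probability at most $(M+1)\,\bar\pi^k(1-\bar\pi)^{M-k}$. Indeed, this probability is $\mathbb P(X=k)/\binom Mk$. Combine the last bound in (E2) with $\binom Mk\ge e^{M\mathsf h(k/M)}/(M+1)$, where $\mathsf h$ is the binary entropy (Cover and Thomas, 2006, Ch. 11).

**(E4) Bhattacharyya bound** (Tsybakov, 2009, Ch. 2). In a test between distributions $P_0$ and $P_1$ with equal priors, the Bayes error is at least $\frac14\big(\sum_z\sqrt{P_0(z)P_1(z)}\big)^2$. The sum is multiplicative over independent observations. For Bernoulli distributions with means $(1\pm\epsilon)/2$, it equals $\sqrt{1-\epsilon^2}$.
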